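# A Short Proof of Distribution-dependent McDiarmid-type Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

McDiarmid-type inequalities bound the deviations of a function of independent variables by its fluctuations in single coordinates. Li & Liu (2023) gave such inequalities with an expected variance proxy for sub-Gaussian, sub-exponential and heavy-tailed distributions. We derive all three from one elementary differential inequality, applied once to the function and once to its variance proxy. The proof needs neither the sub-additivity of entropy, nor Herbst's argument, nor a theorem on self-bounded functions. It improves both constants in the sub-Gaussian case and keeps the constants in the other two. A supplement recovers the refined inequalities for a one-sided interaction functional.

## 1. Introduction

Concentration inequalities quantify how rarely a random quantity lies far from its mean. For a function $f$ of independent variables $X=(X_1,\dots,X_n)$, the basic example is the inequality of McDiarmid (1998): if the $k$-th argument can move $f$ by at most $c_k$, then

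$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le\exp\left(\frac{-2t^2}{\sum_kc_k^2}\right).$$

Kontorovich (2014) and Maurer & Pontil (2021) allowed unbounded differences with light tails, and Li & Liu (2024a; 2024b) treated heavier tails. These bounds evaluate the variance proxy at the worst configuration. For bounded functions, Maurer (2019) replaced the worst case by an expectation, at the price of a term measuring the interaction between coordinates. Li & Liu (2023) carried this replacement over to unbounded functions. Their three main theorems are our subject.

The only proof of these theorems known to us is the original one. Like Maurer's, it combines the entropy method with the decoupling idea of Boucheron et al. (2003). It imports six results: a fluctuation formula for entropy, Herbst's identity, the sub-additivity of entropy, a decoupling inequality, an optimization lemma, and a theorem on weakly self-bounded functions, which is itself a second application of the entropy method. Each class of distributions then needs its own entropy estimate and decoupling computation.

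We use a single lemma in place of this apparatus. We move from the law of $X$ to its law conditioned on the deviation event, by giving the conditioned law to a growing random set of coordinates. Lemma A.1 bounds the speed at which any expectation changes along this path. The speed of $f$ is controlled by the variance proxy, and the speed of the square root of that proxy is controlled by the interaction. Integrating the two bounds proves the theorems.

The ingredients have precedents. Conditioning on the deviation event and paying for it in relative entropy is the idea of Marton (1996). Comparing speed with entropy production is familiar from Otto & Villani (2000), and revealing random coordinates is a standard localization scheme (Chen & Eldan, 2022). The closest work is by Eshima, Esposito & Paudice (2026, Proposition 3.4). They avoid Herbst's argument by averaging a conditional Donsker–Varadhan inequality over all orders of the coordinates, and they bound the centered log-moment generating function by the essential supremum of the sum of its conditional versions. Lemma A.1 is a differential form of that mechanism. What we add is to keep the interpolating measure and to follow $f$ and its variance proxy along it together. This is what turns the supremum into an expectation.

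Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 give applications and refinements, and Section 6 concludes. The complete proof of the main results is Appendix A. Theorems 3.2, 3.4, 3.5 and 5.2 are numbered as in Li & Liu (2023).

## 2. Preliminaries

Throughout, $X_1,\dots,X_n$ are independent with values in $\mathcal X$, and $f:\mathcal X^n\to\mathbb R$ is measurable. We assume that $f(X)$ is integrable, as is $f$ in each variable separately. Inside probabilities and expectations, functions are evaluated at $X$.

**Definition 2.1.** The operator $\mathbb E_k$ integrates out the $k$-th coordinate, and $S_z^k$ sets that coordinate equal to $z$. The $k$-th centered conditional version of a function $g$ is $g_k=g-\mathbb E_kg$.

**Definition 2.2.** Given a norm $\|\cdot\|_a$ on random variables, let $\|g\|_{a,k}(x)$ be the norm of $g(x_1,\dots,x_{k-1},X_k,x_{k+1},\dots,x_n)$. The variance proxy of $f$ is the function

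$$\Sigma_a=\sum_{k=1}^n\|f_k\|_{a,k}^2 .$$

**Definition 2.3** (Maurer, 2019; Li & Liu, 2023). The interaction functional is

$$I_a(f)=2\Big(\sup_x\sum_l\sup_zD_{l,z}(x)\Big)^{1/2},\qquad D_{l,z}=\sum_{k\ne l}\|f_k-S_z^lf_k\|_{a,k}^2 .$$

A tail bound containing an infinite parameter is read as trivial. We use three textbook facts (Boucheron et al., 2013).

- *Hoeffding's lemma.* If $Z$ lies in an interval of length $d$, then $\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2d^2/8$.
- *Cantelli's inequality.* For $t>0$, $\mathbb P(Z-\mathbb EZ>t)\le\operatorname{Var}Z/(\operatorname{Var}Z+t^2)$.
- *The Efron–Stein inequality.* $\operatorname{Var}f\le\sum_k\mathbb Ef_k^2$.

The last two serve only to dispose of small deviations.

## 3. Main Results

We state the results in order of increasingly heavy tails.

### 3.1. Sub-Gaussian Distributions

**Definition 3.1.** The sub-Gaussian norm is $\|Z\|_{\psi_2}=\sup_{p\ge1}\big(\mathbb E|Z|^{2p}/(2p-1)!!\big)^{1/(2p)}$.

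**Theorem 3.2.** *For every $t>0$,*

$$\mathbb P(f-\mathbb Ef>t)\le\exp\left(\frac{-t^2}{4\,\mathbb E\Sigma_{\psi_2}+\sqrt2\,I_{\psi_2}(f)\,t}\right).$$

**Remark.** Li & Liu (2023) have $16$ and $2\sqrt2$ in place of $4$ and $\sqrt2$.

### 3.2. Sub-Exponential Distributions

**Definition 3.3.** The sub-exponential norm is $\|Z\|_{\psi_1}=\sup_{p\ge1}(\mathbb E|Z|^p/p!)^{1/p}$.

**Theorem 3.4.** *Let $M=\max_k\operatorname{ess\,sup}\|f_k\|_{\psi_1,k}$. For every $t>0$,*

$$\mathbb P(f-\mathbb Ef>t)\le\exp\left(\frac{-t^2}{4\,\mathbb E\Sigma_{\psi_1}+2\big(M+I_{\psi_1}(f)/\sqrt2\big)t}\right).$$

### 3.3. Heavy-tailed Distributions

Here the assumption is that, for some $\alpha\in(0,1)$ and $c<\infty$,

$$\mathbb E\exp\big((f_k)_+^{2\alpha/(1-\alpha)}\big)\le c\qquad(k=1,\dots,n).\tag{1}$$

**Theorem 3.5.** *Under (1), for every $t>0$,*

$$\mathbb P(f-\mathbb Ef>t)\le nc\,e^{-t^\alpha}+\exp\left(\frac{-t^2}{2\,\mathbb E\Sigma_2+2\big(2t^{1-\alpha}/3+I_2(f)/2\big)t}\right).$$

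**Remarks.**

(1): The assumption is condition (8) of Li & Liu (2023), under which their theorem is stated. We need it only on average over the other coordinates. Their appendix writes $\alpha/(1-\alpha)$ for the exponent; we use the exponent in their statement.

(2): The original proof restricts to the event $\{\max_kf_k\le u\}$ and then applies an entropy estimate that requires $f_k\le u$ almost surely. That event need not be a product set, so the step needs further justification. We avoid it by truncating inside Lemma A.1 and bounding the remainder.

## 4. Applications

### 4.1. Bounded Conditional Versions

The same proof gives the main theorem of Maurer (2019), with its constants.

**Theorem 4.1.** *If $f_k\le u$ for all $k$, where $u>0$, then for every $t>0$,*

$$\mathbb P(f-\mathbb Ef>t)\le\exp\left(\frac{-t^2}{2\,\mathbb E\Sigma_2+(2u/3+I_2(f))t}\right).$$

### 4.2. U-statistics

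Let the $X_i$ be identically distributed, let $\phi:\mathcal X^m\to\mathbb R$ be symmetric with $1<m<n$, and put $U(x)=\binom nm^{-1}\sum_{|T|=m}\phi(x_T)$. The sub-Gaussian bound of Li & Liu (2023, Theorem 4.2) improves as follows.

**Theorem 4.2.** *If $\|\phi_1\|_{\psi_2,1}\le d$ everywhere and $\mathbb E\|\phi_1\|_{\psi_2,1}^2\le\gamma^2$, then for every $t>0$,*

$$\mathbb P(U-\mathbb EU>t)\le\exp\left(\frac{-nt^2}{4m^2(\gamma^2+\sqrt2\,d\,t)}\right).$$

## 5. Refined Results

Following Maurer (2017), Li & Liu also consider a smaller functional. It averages over substitutions and counts only those that do not increase the variance proxy.

**Definition 5.1.** With $\mu_l$ the law of $X_l$, put

$$I_a'(f)=2\Big(\sup_x\sum_l\int D_{l,z}(x)\,\mathbf 1\{S_z^l\Sigma_a(x)\le\Sigma_a(x)\}\,\mu_l(dz)\Big)^{1/2}.$$

**Theorem 5.2.** *Theorems 3.2, 3.4 and 3.5 hold with $I_a'(f)$ in place of $I_a(f)$.*

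This requires one further estimate along the same path, given in Appendix C. The main results do not depend on it.

## 6. Conclusion

The three inequalities of Li & Liu follow from one differential inequality, applied to a function and to its variance proxy. The class of distributions enters through a one-variable exponential moment bound and, for heavy tails, a truncation remainder.

## A. Proof of Main Results

Fix $t>0$ and let $A=\{f-\mathbb Ef>t\}$. We may assume that $\mathbb P(A)=e^{-H}>0$. For $T\subseteq\{1,\dots,n\}$, put

$$\rho_T=e^H\,\mathbb P(A\mid X_i,\ i\in T).$$

Each $\rho_T$ is a probability density bounded by $e^H$. Under $\mathbb E^s$, let $T$ be independent of $X$ and contain each index independently with probability $s\in[0,1]$. Define

$$\langle g\rangle_s=\mathbb E^s[\rho_T\,g],\qquad h(s)=\frac d{ds}\mathbb E^s[\rho_T\ln\rho_T].$$

Both are polynomials in $s$. Evaluating at the endpoints gives

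$$\langle g\rangle_0=\mathbb Eg,\qquad\langle g\rangle_1=\mathbb E[g\mid A],\qquad\int_0^1h=H.$$

The next lemma carries the proof. Except for heavy tails, we use it with $\xi_k=g_k$, so that its last term vanishes.

**Lemma A.1.** *Let $g,K,\xi_1,\dots,\xi_n$ be integrable, with $\xi_k\le g_k$ and $\sum_k\ln\mathbb E_ke^{\xi_k}\le K$ almost surely. Then*

$$\frac d{ds}\langle g\rangle_s\le h(s)+\langle K\rangle_s+e^H\sum_k\mathbb E[g_k-\xi_k].$$

*In particular, taking all these functions to be zero gives $h\ge0$.*

*Proof.* Fix $T$ and $k$. Put $p=\rho_{T\cup\{k\}}$, $q=\rho_{T\setminus\{k\}}=\mathbb E_kp$, and $K_k=\ln\mathbb E_ke^{\xi_k}$. The $K_k$ are integrable, since $K_k\ge\mathbb E_k\xi_k$ and their sum is at most $K$. Applying $y\le e^y-1$ to $y=\xi_k-K_k-\ln(p/q)$ gives

$$p(\xi_k-K_k)\le p\ln(p/q)+qe^{\xi_k-K_k}-p,$$

which is also true where $p=0$. Both $qe^{\xi_k-K_k}$ and $p$ have mean one. A function that does not depend on $x_k$, such as $\ln q$ or $K_k$, has the same integral against $p$, $q$ and $\rho_T$. Therefore

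$$\mathbb E[p\xi_k]\le\mathbb E[p\ln p]-\mathbb E[q\ln q]+\mathbb E[\rho_TK_k].$$

Also, since $p\le e^H$,

$$\mathbb E[pg]-\mathbb E[qg]=\mathbb E[pg_k]\le\mathbb E[p\xi_k]+e^H\mathbb E[g_k-\xi_k].$$

Combine these two bounds, sum over $k$, and average over $T$. The claim follows because the product rule gives, for any set function $\varphi$, the Margulis–Russo formula

$$\frac d{ds}\mathbb E^s\varphi(T)=\sum_k\mathbb E^s\big[\varphi(T\cup\{k\})-\varphi(T\setminus\{k\})\big].\qquad\square$$

We treat the three cases together, using the following parameters. The truncation level $u>0$ is arbitrary for now.

| Case | $a$ | $\kappa$ | $b$ | $\xi_k$ |
|---|---|---|---|---|
| sub-Gaussian | $\psi_2$ | $2$ | $0$ | $f_k$ |
| sub-exponential | $\psi_1$ | $2$ | $M$ | $f_k$ |
| heavy-tailed | $2$ | $1$ | $u/3$ | $\min(f_k,u)$ |

Set

$$V=\kappa\Sigma_a,\qquad\sigma^2=\mathbb EV,\qquad J=\tfrac12\sqrt\kappa\,I_a(f),\qquad R=e^H\sum_k\mathbb E[f_k-\xi_k].$$

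In each case $\mathbb EZ^2\le\kappa\|Z\|_a^2$. The Efron–Stein inequality thus gives $\operatorname{Var}f\le\sigma^2$, and Cantelli's inequality gives

$$t^2\le(e^H-1)\sigma^2.\tag{2}$$

In particular, $\sigma>0$. We next check the hypothesis of Lemma A.1 for $f$ and for its variance proxy. The triangle inequality step (3) is taken from Maurer (2019) and Li & Liu (2023).

**Lemma A.2.** *Let $W=V+J^2/4$. For $\lambda,\theta>0$ with $b\lambda<1$, almost surely,*

$$\text{(i)}\ \ \sum_k\ln\mathbb E_ke^{\lambda\xi_k}\le\frac{\lambda^2V}{2(1-b\lambda)},\qquad\text{(ii)}\ \ \sum_l\ln\mathbb E_le^{\theta(W-\mathbb E_lW)}\le2\theta^2J^2W.$$

*Proof.* (i) These are the usual one-variable estimates. Let $Z$ be centered, with $v=\|Z\|_a$. In the sub-Gaussian case, $\mathbb Ee^{-\lambda Z}\ge1$ and the series for $\cosh$ give

$$\mathbb Ee^{\lambda Z}\le2\,\mathbb E\cosh(\lambda Z)-1\le2e^{\lambda^2v^2/2}-1\le e^{\lambda^2v^2}.$$

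In the sub-exponential case, with $v\le M$,

$$\mathbb Ee^{\lambda Z}\le1+\sum_{j\ge2}(\lambda v)^j\le1+\frac{\lambda^2v^2}{1-M\lambda}.$$

In the last case, use $e^y\le1+y+y^2/(2(1-\lambda u/3))$ for $y\le\lambda u<3$. This is clear for $y\le0$ and follows from $j!\ge2\cdot3^{j-2}$ otherwise. Take $y=\lambda\min(Z,u)$, which has mean at most $0$ and second moment at most $\lambda^2v^2$. In all three cases, apply the estimate to $f_k$ with the other coordinates fixed, take logarithms, and sum.

(ii) Let $d_l=\sup_z|\sqrt V-S_z^l\sqrt V|$. The $l$-th term of $V$ does not depend on $x_l$. The triangle inequalities for the Euclidean norm and for $\|\cdot\|_a$ therefore give

$$\big(\sqrt V-S_z^l\sqrt V\big)^2\le\kappa D_{l,z}.\tag{3}$$

Hence $\sum_ld_l^2\le J^2$ everywhere, and in particular $V$ is bounded.

Fix $x$, and write $G=\sqrt{V(x)}$ and $d=d_l(x)\le J$. As the $l$-th coordinate varies, $V$ stays in $[(G-d)_+^2,(G+d)^2]$. This interval has length $4dG$ if $G\ge d$. Otherwise its length is at most $d(3G+d)\le d\sqrt{13}\sqrt{G^2+d^2/4}$. In both cases the length is at most $4d\sqrt{W(x)}$. By Hoeffding's lemma, the $l$-th term in (ii) is at most $2\theta^2d_l^2W$. Sum over $l$. $\square$

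For $\beta\ge b+J$, define

$$\Psi(y)=\beta y+\sqrt{\beta^2y^2+2\sigma^2y},\qquad B=\frac{t^2}{2\sigma^2+2\beta t}.$$

The function $\Psi$ is strictly increasing on $[0,\infty)$, and $\Psi(B)=t$.

**Lemma A.3.** $t\le\Psi(H)+R$.

*Proof.* If $H\le1$, then (2) gives $t^2\le2H\sigma^2\le\Psi(H)^2$. So let $H>1$.

Apply Lemmas A.1 and A.2(i) to $\lambda f$, divide by $\lambda$, and write $1/\lambda=b+y$. For each $s$ this gives

$$\frac d{ds}\langle f\rangle_s\le\inf_{y>0}\Big((b+y)h+\frac{\langle V\rangle_s}{2y}\Big)+R=bh+\sqrt{2h\langle V\rangle_s}+R.\tag{4}$$

Next apply Lemmas A.1 and A.2(ii) to $\theta W$. The function $w(s)=\langle W\rangle_s$ is positive for $s<1$, and it satisfies

$$w'\le\inf_{\theta>0}\Big(\frac h\theta+2\theta J^2w\Big)=2J\sqrt{2hw},\qquad\text{that is,}\qquad(\sqrt w)'\le J\sqrt{2h}.$$

Put $\ell(s)=\int_0^s\sqrt{2h}$. Then $\sqrt{\langle V\rangle_s}\le\sqrt{w(s)}\le\sqrt{w(0)}+J\ell(s)$, and $\ell(1)\le\sqrt{2H}$ by Cauchy–Schwarz. Since $t\le\langle f\rangle_1-\langle f\rangle_0$, integrating (4) yields

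$$t-R\le bH+\sqrt{w(0)}\,\ell(1)+\tfrac12J\ell(1)^2\le(b+J)H+\sqrt{2\sigma^2H+J^2H/2}.$$

The right side is at most $\Psi(H)$ because $H>1$. $\square$

### A.1. Proof of Theorem 3.2

Take the first row of the table and $\beta=J=I_{\psi_2}(f)/\sqrt2$. Here $R=0$, so Lemma A.3 reads $\Psi(B)\le\Psi(H)$. Hence $\mathbb P(A)=e^{-H}\le e^{-B}$. $\square$

### A.2. Proof of Theorem 3.4

Take the second row and $\beta=M+I_{\psi_1}(f)/\sqrt2$. Again $R=0$, so $\mathbb P(A)\le e^{-B}$. $\square$

### A.3. Proof of Theorem 3.5

Take the third row with $u=t^{1-\alpha}$ and $\beta=2u/3+I_2(f)/2$. It remains to absorb $R$. Write $L=t^\alpha=t/u$ and $\varepsilon=nce^{-L}$, and suppose for a contradiction that $e^{-H}>\varepsilon+e^{-B}$. Then

$$0<\varepsilon e^H<1-e^{H-B}\le B-H.\tag{5}$$

By (2) and $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$, we have $B>H\ge t^2/(\sigma^2+t^2/2)$. This forces $t>4\beta$, and so $L>8/3$.

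Condition (1) implies $c\ge1$ and, by Markov's inequality, $\mathbb P(f_k>u)\le ce^{-L^2}$. Cauchy–Schwarz, $\sqrt{nc}\le nc$ and (5) now give

$$R\le e^H\sum_k\mathbb E[f_k\mathbf 1\{f_k>u\}]\le e^H\sigma\sqrt{nc}\,e^{-L^2/2}\le\sigma(B-H)e^{L-L^2/2}.$$

On the other hand, $\Psi(y)-\sigma\sqrt{2y}$ is nondecreasing, so Lemma A.3 gives

$$R\ge\Psi(B)-\Psi(H)\ge\sigma\big(\sqrt{2B}-\sqrt{2H}\big)\ge\frac{\sigma(B-H)}{\sqrt{2B}}.$$

We have $2B\le t/\beta\le3L/2$, and $Le^{2L-L^2}$ decreases for $L\ge8/3$. Comparing the two bounds on $R$ therefore yields

$$1\le2Be^{2L-L^2}\le\tfrac32Le^{2L-L^2}\le4e^{-16/9}<1,$$

a contradiction. $\square$

## B. Proof of Applications

### B.1. Bounded Conditional Versions

In the third row of the table, $f_k\le u$ gives $R=0$. Apply Lemma A.3 with $\beta=u/3+I_2(f)/2$. $\square$

### B.2. U-statistics

We repeat the count of Li & Liu (2023). The function $U_k$ is $m/n$ times an average of centered kernels, so convexity gives $\mathbb E\Sigma_{\psi_2}\le m^2\gamma^2/n$. A substitution in coordinate $l\ne k$ changes $\binom{n-2}{m-2}$ of these kernels, each by at most $2d$ in norm. Thus

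$$I_{\psi_2}(U)\le2\sqrt{n(n-1)}\cdot2d\,\frac{m(m-1)}{n(n-1)}\le\frac{4m^2d}n,$$

and Theorem 3.2 applies. $\square$

## C. Proof of Refined Results

Keep the notation of Appendix A, but now let $J=\frac12\sqrt\kappa\,I_a'(f)$. Inequalities (2) and (4) do not involve the interaction and remain valid. It suffices to prove Lemma A.3 for this $J$.

Let $r=r_s$ be the average of $\rho_T$ over $T$, so that $\langle g\rangle_s=\mathbb E[rg]$. Write $g^{(k)}$ for $g$ with $X_k$ replaced by an independent copy. For $0<s<1$, put

$$F(s)=\frac1{s^2}\sum_k\mathbb E\frac{(r-\mathbb E_kr)^2}r.$$

The following estimate is in the spirit of convex entropy decay (Caputo et al., 2009).

**Lemma C.1.** $\int_0^1(1-s)F(s)\,ds\le H$.

*Proof.* Give each index its own probability $s_k$, so that

$$r=\prod_k\big(s_k+(1-s_k)\mathbb E_k\big)\,(e^H\mathbf 1_A).$$

This is affine in each $s_k$, with $s_k\partial_kr=r-\mathbb E_kr$, and $\prod_k(1-s_k)\le r\le e^H$. Hence $\Phi=\mathbb E[r\ln r]$ is smooth on $[0,1)^n$ and continuous on $[0,1]^n$. In the interior,

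$$\partial_k^2\Phi=\mathbb E\frac{(\partial_kr)^2}r,\qquad\partial_k\Phi=\mathbb E[\partial_kr\ln r]=\frac1{2s_k}\mathbb E\Big[(r-r^{(k)})\ln\frac r{r^{(k)}}\Big].$$

For $l\ne k$, multiplying $s_l$ by $\eta\in[0,1]$ applies the averaging operator $\eta+(1-\eta)\mathbb E_l$ to both $r$ and $r^{(k)}$. The function $(y-z)\ln(y/z)$ is jointly convex, so this cannot increase $\partial_k\Phi$. Thus $\partial_l\partial_k\Phi\ge0$.

On the diagonal $s_1=\dots=s_n=s$ we obtain $\Phi''\ge F$, while $\Phi(0)=\Phi'(0)=0$ and $\Phi(1)=H$. Taylor's formula on $[0,s]$, with $s\uparrow1$, proves the claim. $\square$

### C.1. Proof of Theorem 5.2

By (3) and Definition 5.1,

$$\sum_k\mathbb E\big[(V-V^{(k)})_+^2\mid X\big]\le4J^2V.$$

We also need a one-variable fact. If $Y,Y'$ are independent copies of a positive variable bounded away from $0$ and $\infty$, then

$$\mathbb E\frac{(Y-Y')_+^2}Y\le\mathbb EY\cdot\mathbb E\frac{(Y-Y')_+^2}{YY'}=\mathbb EY\,\big(\mathbb EY\,\mathbb E[Y^{-1}]-1\big)=\mathbb E\frac{(Y-\mathbb EY)^2}Y.$$

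The first step is Chebyshev's association inequality in $Y'$, since $(Y-Y')_+^2/Y'$ is nonincreasing in $Y'$. The second is by symmetry.

Apply this fact to $r$ and $r^{(k)}$ with the other coordinates fixed. Symmetry and Cauchy–Schwarz then give

$$\frac d{ds}\langle V\rangle_s=\frac1s\sum_k\mathbb E\big[(r-r^{(k)})(V-V^{(k)})_+\big]\le2J\sqrt{F(s)\langle V\rangle_s}.$$

Define $v$ by $v(0)=\sigma^2$ and $v'=(\frac d{ds}\langle V\rangle_s)_+$, and let $\tau^2=\int_0^1v$. Then $v(s)\ge\langle V\rangle_s$ and $v'\le2J\sqrt{Fv}$. Since $v$ is nondecreasing, $\int_0^1(1-s)v\le\tau^2/2$. Cauchy–Schwarz and Lemma C.1 give

$$\tau^2=\sigma^2+\int_0^1(1-s)v'\,ds\le\sigma^2+J\sqrt{2H}\,\tau.$$

Solving this quadratic inequality gives $\sqrt{2H}\,\tau\le JH+\sqrt{J^2H^2+2\sigma^2H}$. Finally, integrating (4) and using Cauchy–Schwarz once more,

$$t\le bH+\sqrt{2H}\,\tau+R\le\Psi(H)+R.$$

This is Lemma A.3 for the new $J$, and Sections A.1–A.3 apply with $I_a'(f)$ in place of $I_a(f)$. $\square$
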